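# On cone based decompositions of the space M-dominated by a finite set

Claude

*Autonomous unpublished manuscript*

**Abstract** M-domination is the dominance relation obtained from proper Pareto optimality by fixing the tradeoff bound $M>0$. Braun, Shukla and Schmeck showed that, for $m\ge 3$ objectives, the space M-dominated by one point splits into $m$ polyhedral cones and into no fewer. We extend their theorem to sets of $n$ points. For fixed $m\ge3$ and $M$, the M-dominated space splits into $O(n^{\gamma}\log^{2m^2}n)$ non-overlapping convex polyhedra, where $\gamma=\lfloor 2m/3\rfloor$ if $M>1$ and $\gamma=\lfloor 2(m-1)/3\rfloor$ if $M\le 1$. The exponent is optimal: some sets need $\Omega(n^\gamma)$ polyhedra, even if pieces may be subtracted. Within a reference box, the decomposition and the exact M-dominated volume can be computed in $n^\gamma\log^{O(1)}n$ time on a real RAM. We also show that $mn$ is the exact worst-case number of overlapping cones for $M>1$, and that for one point and $m\ge4$ there is only one decomposition into $m$ non-overlapping convex pieces.

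**Keywords** multi-objective optimization · proper Pareto optimality · polyhedral cones · convex decomposition · hypervolume

## Nomenclature

| Symbol | Meaning |
|---|---|
| $\mathbf a_{ij}$ | Tradeoff row $\mathbf e_i+M\mathbf e_j$ |
| $A_i$ | Matrix of the tradeoff rows of objective $i$ |
| $C(A)$ | Open polyhedral cone of the matrix $A$ |
| $D_M(U)$ | Space M-dominated by the set $U$ |
| $\mathbf e_i$ | The $i$-th unit vector |
| $\gamma$ | $\lfloor 2m/3\rfloor$ for $M>1$, and $\lfloor 2(m-1)/3\rfloor$ for $M\le1$ |
| $I$ | Index set $\{1,\dots,m\}$ |
| $M$ | Tradeoff bound |
| $m$ | Number of objectives |
| $n$ | Bound on the number of points in $U$ |
| $\Omega$ | Reference box |
| $\varphi(\mathbf d)$ | $\max_i d_i+M\min_i d_i$ |

## 1 Introduction and motivation

A Pareto optimal solution of a multi-objective problem may pay for a tiny gain in one objective with a huge loss in another. Proper Pareto optimality [10] excludes unbounded exchanges of this kind. Fixing the largest acceptable exchange rate $M$ leads to the M-domination relation of Braun, Shukla and Schmeck [6]. Their main result describes the space M-dominated by a single point as a union of $m$ polyhedral cones. These are either non-overlapping with $2m-2$ inequalities each, or overlapping with $m$ inequalities each. For $m\ge3$, no fewer convex cones suffice [6, Theorems 4–6].

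The purpose of that description is to measure the space M-dominated by a whole set of solutions. A decomposition for one point does not settle this task. Cones of different types that belong to different points overlap, so the volumes obtained for the individual types cannot be added (Remark 2). One needs a decomposition of the union, and the question is how many pieces it must have.

For Pareto domination the answer is known. The space dominated by $n$ points has worst-case complexity $\Theta(n^{\lfloor m/2\rfloor})$ and splits into that many boxes [5, 12]. This underlies box decomposition algorithms for the hypervolume indicator [13]. A linear change of coordinates covers a single simplicial ordering cone [8], but the cone of M-domination is not convex. To our knowledge, only general bounds were available for it. The arrangement of all facet hyperplanes gives $O(n^m)$ pieces, and the theory of piecewise linear envelopes [14] bounds the number of boundary facets by roughly $n^{m-1}$. Turning a bound on a boundary into a decomposition of similar size is a separate problem; see [1] for recent results in three and four dimensions.

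Our contributions, for fixed $m\ge3$ and $M>0$, are as follows:

- we decompose the space M-dominated by any $n$ points into $O(n^\gamma\log^{2m^2}n)$ convex polyhedra (Theorem 3), where
$$
\gamma=\begin{cases}\lfloor 2m/3\rfloor & \text{if } M>1,\\ \lfloor 2(m-1)/3\rfloor & \text{if } M\le 1;\end{cases}\tag{1}
$$
- we prove that $\Omega(n^\gamma)$ polyhedra are necessary in the worst case, even in inclusion–exclusion formulas (Theorem 5), so that only a polylogarithmic gap remains;
- we compute the exact M-dominated volume within a reference box in $n^\gamma\log^{O(1)}n$ time on a real RAM (Theorem 4);
- we strengthen the minimality theorem of [6] in two exact ways: $mn$ overlapping cones are optimal for $M>1$ (Theorem 1), and the optimal decomposition for a single point is unique for $m\ge4$ (Theorem 2).

Section 2 fixes the terminology. Section 3 derives the number $\gamma$ from the linear dependencies among the tradeoff inequalities. Section 4 contains the decompositions and the lower bounds, and Section 5 names the questions that remain open.

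## 2 Multi-objective optimization concepts

All objectives are minimized, and we work in the objective space $\mathbb R^m$. Throughout, $m\ge3$ and $M>0$ are fixed. Constants in $O(\cdot)$ and $\Omega(\cdot)$ depend on these two numbers only, and asymptotic bounds refer to $n\ge2$. We write $\mathbf p\mathbf x$ for the scalar product of a matrix row $\mathbf p$ and a point $\mathbf x$, and $1_S$ for the indicator function of a set $S$.

**Definition 1 (Polyhedral cone)** For $A\in\mathbb R^{l\times m}$, let $C(A)$ be the set of all $\mathbf d\in\mathbb R^m$ such that every entry of $A\mathbf d$ is positive.

We use M-domination in the form given by [6, Proposition 1].

**Definition 2 (M-domination [6])** Let $\varphi(\mathbf d):=\max_{i\in I}d_i+M\min_{i\in I}d_i$. A point $\mathbf u$ *M-dominates* $\mathbf x$ if $\varphi(\mathbf x-\mathbf u)>0$. The *M-dominated space* of a finite set $U\subset\mathbb R^m$ is
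$$
D_M(U):=\{\mathbf x\in\mathbb R^m \mid \varphi(\mathbf x-\mathbf u)>0\text{ for some }\mathbf u\in U\}.\tag{2}
$$

There are three natural ways to describe this space by convex pieces.

**Definition 3 (Descriptions by convex pieces)** Let $S\subseteq\mathbb R^m$.

1. A *cover* of $S$ is a finite family of convex sets whose union is $S$.
2. A *decomposition* of $S$ is a finite family of closed convex sets, with nonempty and pairwise disjoint interiors, whose union is $\operatorname{cl}S$.
3. A *signed decomposition* of $S$ is an identity $1_S=\sum_t\lambda_t1_{P_t}$ that holds almost everywhere, with finitely many convex polyhedra $P_t$ and real numbers $\lambda_t$.

Every decomposition into polyhedra is a signed decomposition. Both kinds yield exact volumes by summation, whereas covers in general do not.

## 3 Linear dependencies among the tradeoff inequalities

For $i,j\in I$ let $\mathbf a_{ij}:=\mathbf e_i+M\mathbf e_j$. If $M>1$, the matrix $A_i$ has the rows $\mathbf a_{ij}$ with $j\in I$. If $M\le1$, it has the rows $\mathbf a_{ij}$ with $j\ne i$. In both cases its rows are linearly independent. We start with a variant of the minimum matrix approach of [6].

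**Proposition 1** *For every finite $U\subset\mathbb R^m$,*
$$
D_M(U)=\bigcup_{i\in I}\bigl(U+C(A_i)\bigr).\tag{3}
$$

*Proof* If $\varphi(\mathbf d)>0$ and $d_i$ is a largest entry, then $\mathbf a_{ij}\mathbf d\ge\varphi(\mathbf d)>0$ for all $j$.

Conversely, let $\mathbf d\in C(A_i)$. If a smallest entry $d_j$ corresponds to a row $\mathbf a_{ij}$ of $A_i$, then $\varphi(\mathbf d)\ge\mathbf a_{ij}\mathbf d>0$. Otherwise $M\le1$ and $d_i$ is the unique smallest entry. A largest entry $d_j$ then gives $\varphi(\mathbf d)=\mathbf a_{ij}\mathbf d+(1-M)(d_j-d_i)>0$. □

Two rows of one matrix can produce a staircase on the boundary of $D_M(U)$. The next definition will turn out to measure how many staircases can cross independently.

**Definition 4 (Admissible sequence)** Consider a sequence $(\mathbf p_1,\mathbf q_1),\dots,(\mathbf p_r,\mathbf q_r)$ in which each pair consists of two different rows of a common matrix $A_i$. The index $i$ may vary from pair to pair. Let $W_t$ be the span of the rows in the first $t$ pairs, with $W_0=\{\mathbf 0\}$. The sequence is *admissible* if, for all $t$,
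$$
\mathbf p_t\notin W_{t-1}\qquad\text{and}\qquad \mathbf q_t\notin W_{t-1}+\{\lambda\mathbf p_t\mid\lambda\ge0\}.\tag{4}
$$
Step $t$ is called *double* if $\dim W_t=\dim W_{t-1}+2$, and *single* otherwise.

By (4), a single step satisfies
$$
\mathbf q_t+c_t\mathbf p_t\in W_{t-1}\quad\text{for some }c_t>0.\tag{5}
$$

**Proposition 2** *The maximum length of an admissible sequence is the number $\gamma$ in (1). It is attained by a sequence that uses no row $\mathbf a_{ii}$.*

*Proof* **Upper bound.** Consider an admissible sequence with $a$ double and $b$ single steps. Put $r=a+b$ and $w=\dim W_r=2a+b$. Let $s$ be the number of indices that occur in the support of some row of the sequence.

All rows are nonnegative, so by (5) a single step introduces no new index. A double step introduces at most three. Hence $w\le s\le\min(m,3a)$, and
$$
2m-3r=2(m-s)+3(s-w)+(3a-s)\ge0.\tag{6}
$$
This proves $r\le\lfloor2m/3\rfloor$.

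Now let $M\le1$. We must exclude $2m-3r\le1$. In that case (6) gives $m=s=w$ and $3a\le m+1$. If $b=0$, then $m=2a\le2$, which is false. So there is a first single step $t$, say $(\mathbf a_{ij},\mathbf a_{ik})$ with $i,j,k$ distinct.

Draw a graph on $I$ with an arc $i'\to j'$ for each row $\mathbf a_{i'j'}$ used before step $t$. Each of these steps contributes a star with one center and two leaves. Since $s\ge3a-1$, the stars are disjoint, except that two of them may share one vertex. Every component $T$ is therefore an isolated vertex, a star, or a tree made of two stars.

There is a vector $\mathbf v^T$ with support $T$ and nonzero entries in $\{1,-M,M^2\}$ that is orthogonal to $W_{t-1}$. If a leaf of one star is the center of the other, give the first center the value $M^2$, its leaves the value $-M$, and the remaining leaves the value $1$. In all other cases give centers the value $-M$ and the other vertices the value $1$. As $T$ is a tree, the rows of its arcs span all vectors that are supported in $T$ and orthogonal to $\mathbf v^T$.

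The vector $\mathbf a_{ik}+c_t\mathbf a_{ij}$ has support $\{i,j,k\}$ and is orthogonal to every $\mathbf v^T$. Thus no component contains exactly one of $i,j,k$, and so one component $T$ contains all three. Write $\mathbf v=\mathbf v^T$. Since $\mathbf a_{ij}\notin W_{t-1}$, we have $\mathbf a_{ij}\mathbf v\neq0$. Hence $v_i+Mv_j$ and $v_i+Mv_k$ are nonzero and have opposite signs. But $M\le1$ makes both numbers nonnegative if $v_i\in\{1,M^2\}$, and both nonpositive if $v_i=-M$. This contradiction proves $r\le\lfloor2(m-1)/3\rfloor$.

**Construction for $M>1$.** Process the indices in consecutive blocks $i<j<k$ of three. The pair $(\mathbf a_{ij},\mathbf a_{ik})$ is a double step. It spans the vectors that are supported in the block and orthogonal to $\mathbf v=M\mathbf e_i-\mathbf e_j-\mathbf e_k$.

Follow it by $(\mathbf a_{ji},\mathbf a_{jk})$. These rows take the values $M^2-1>0$ and $-1-M<0$ on $\mathbf v$, so they form an admissible single step. Afterwards the span contains $\mathbf e_i,\mathbf e_j,\mathbf e_k$. If two indices remain at the end, append the double step $(\mathbf a_{3,m-1},\mathbf a_{3m})$. The total length is $\lfloor2m/3\rfloor$.

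**Construction for $M\le1$.** For $m=3$ take the pair $(\mathbf a_{12},\mathbf a_{13})$. For $m\ge4$ follow it by $(\mathbf a_{41},\mathbf a_{42})$. These four rows span $\mathbf e_1,\dots,\mathbf e_4$.

For each further block $i<j<k$, append $(\mathbf a_{ij},\mathbf a_{ik})$ and then $(\mathbf a_{1i},\mathbf a_{1j})$. The last two rows take the values $M^2$ and $-M$ on $\mathbf v$, so they form an admissible single step. Treat two remaining indices as before. The total length is $2+\lfloor2(m-4)/3\rfloor=\lfloor2(m-1)/3\rfloor$. □

*Remark 1* For the sequences just constructed, either $W_\gamma=\mathbb R^m$ or one further row $\mathbf g$ completes the span. We take $\mathbf g=\mathbf a_{3m}$ if one index remains, and $\mathbf g=\mathbf a_{23}$ if $m=3$ and $M\le1$.

## 4 A polyhedral description of the space M-dominated by a set

We first determine what can be achieved with cones alone. We then decompose each of the $m$ sets in (3) separately and overlay the results. The last subsection shows that the overlay has the optimal exponent.

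### 4.1 Union of cones approach

The proof of the first theorem uses the test points of [6, Theorem 6].

**Theorem 1 (Union of cones approach)** *If $|U|\le n$, then $D_M(U)$ has a cover by at most $mn$ translated polyhedral cones with at most $m$ rows each. For $M>1$ and every $n\ge1$, there is a set $U$ of $n$ points such that every cover of $D_M(U)$ has at least $mn$ members.*

*Proof* The first statement is Proposition 1. For the second, let $U$ consist of the points $\mathbf u^a=a(\mathbf e_1-\mathbf e_2)$ for $a=1,\dots,n$. Note that $\varphi(s(\mathbf e_1-\mathbf e_2))=(1-M)|s|<0$ for $s\ne0$.

Let $\mathbf w^i$ have the entry $M+1$ at position $i$ and $-1$ elsewhere. For $\eta>0$, the $mn$ points $\mathbf u^a+\eta\mathbf w^i$ lie in $D_M(U)$. We show that for small $\eta$ no segment between two of them lies in $D_M(U)$.

If the two points share the index $a$, their midpoint is not M-dominated by $\mathbf u^a$, because $\varphi(\mathbf w^i+\mathbf w^j)=-M$ for $i\neq j$. By continuity it is not M-dominated by any other $\mathbf u^b$. If they have indices $a<b$, the segment passes arbitrarily close to $(a+\frac12)(\mathbf e_1-\mathbf e_2)$ as $\eta\to0$. That point lies outside $\operatorname{cl}D_M(U)$. □

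For a single point, the maximum element approach of [6] avoids overlaps with the cones
$$
K_i:=\{\mathbf d\mid -d_i/M\le d_j\le d_i\ \text{ for all } j\ne i\},\qquad i\in I.\tag{7}
$$
Each $K_i$ is a cone over an $(m-1)$-dimensional cube and has $2m-2$ facets. For $m\geq4$, this number of rows cannot be lowered without using more pieces.

**Theorem 2 (Uniqueness for a single point)** *For $m\ge4$ and $M>0$, the cones $K_1,\dots,K_m$ form the only decomposition of $D_M(\{\mathbf 0\})$ into at most $m$ convex sets.*

*Proof* The closure of $D_M(\{\mathbf 0\})$ is $\{\varphi\ge0\}$, and $K_i$ is the part of it where $d_i$ is a largest entry. So the $K_i$ form a decomposition.

Consider any decomposition with at most $m$ pieces. Let $\mathbf v^s$ have the entry $M$ at position $s$ and $-1$ elsewhere, and let $P_s$ be a piece containing $\mathbf v^s$. Near $\mathbf v^s$ we have $\varphi(\mathbf d)=\min_{j\ne s}\mathbf a_{sj}\mathbf d$, and all these rows vanish at $\mathbf v^s$. Convexity gives
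$$
P_s\subseteq\{\mathbf d\mid\mathbf a_{sj}\mathbf d\ge0\text{ for all }j\ne s\}.\tag{8}
$$
In particular $\mathbf v^i\notin P_s$ for $i\ne s$. So $P_1,\dots,P_m$ are distinct and are all the pieces.

Let $t>0$, $d_i=Mt$ and $d_j=-t$. Suppose that the other entries of $\mathbf d$ lie in $(-t,Mt)$ and that at least one of them is negative. Then $\varphi(\mathbf d)=0$, and (8) excludes $\mathbf d$ from every $P_s$ with $s\ne i$. Hence $\mathbf d\in P_i$.

By closedness, for distinct $i,j,k$ the set $P_i\cap P_k$ contains every $\mathbf d$ with $d_i=d_k=Mt$, $d_j=-t$ and the remaining $m-3\ge1$ entries in $(-t,0)$. These points form a relatively open subset of the subspace $\{d_i=d_k=-Md_j\}$. There are at least two choices of $j$, and together they span the hyperplane $\{d_i=d_k\}$.

A hyperplane separating $P_i$ from $P_k$ contains $P_i\cap P_k$, so it equals $\{d_i=d_k\}$. As $\mathbf v^i\in P_i$, we obtain $P_i\subseteq K_i$ for all $i$. Since the pieces are closed and cover $\{\varphi\ge0\}$, equality follows. □

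*Remark 2* The cones (7) do not separate the space M-dominated by two points. Let $\mathbf u=\mathbf e_1-\mathbf e_2$ and $U=\{\mathbf 0,\mathbf u\}$. For large $s$, the point $(s,\dots,s)+\mathbf u/2$ is interior to both $K_1$ and $\mathbf u+K_2$. Adding the volumes of the sets $U+K_i$ therefore counts an open set twice.

### 4.2 Dyadic box approach

In the coordinates $A_i\mathbf x$, the set $U+C(A_i)$ is a union of orthants and can be cut into boxes. We need a box decomposition whose cuts themselves look like a few staircases, in the following sense.

**Definition 5 (Sheet)** Let $\mathbf p$ be a row of some $A_i$, and let $Q$ be the set of the other rows of $A_i$. A *plate* is a set
$$
P=\{\mathbf x\mid\mathbf p\mathbf x=c(P),\ \ \mathbf q\mathbf x\in T_{\mathbf q}(P)\text{ for all }\mathbf q\in Q\},
$$
where the $T_{\mathbf q}(P)$ are closed intervals of positive, possibly infinite, length. A *sheet* with *normal* $\mathbf p$ and *side rows* $Q$ is a finite family of such plates in which
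$$
c(P)<c(P')\quad\Longrightarrow\quad\sup T_{\mathbf q}(P')\le\inf T_{\mathbf q}(P)\ \text{ for some }\mathbf q\in Q.\tag{9}
$$
A hyperplane $\{x_i=c\}$ also counts as a sheet, with one plate, normal $\mathbf e_i$ and $Q=\emptyset$. A point *lies on* a sheet if it lies in one of its plates.

The construction uses the dyadic intervals familiar from range trees [4]. Let $N=2^h$ and $G=\{0,\dots,N-1\}^l$. A *dyadic interval* is a subset of $\{0,\dots,N-1\}$ of the form $\{a2^b,\dots,(a+1)2^b-1\}$. Its *ends* are its first and last element. Its *parent*, if it exists, is the dyadic interval of twice the length that contains it.

A *rounding* is a map $\rho=(\rho_1,\dots,\rho_l):G\to G$ specified by choosing, for each coordinate, a dyadic length and one of the two ends. The map $\rho_k$ sends $t$ to the chosen end of the dyadic interval of the chosen length that contains $t$. There are at most $(2h+2)^l$ roundings. They are nondecreasing, and the identity is one of them.

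Let $\chi:G\to\{0,1\}$ be nondecreasing in each coordinate. For $\mathbf z\in G$ we define dyadic intervals $J_1(\mathbf z),\dots,J_l(\mathbf z)$ in this order. Let $E_k(\mathbf z)$ consist of the ends of $J_k(\mathbf z)$ and of its parent. Then $J_j(\mathbf z)$ is the largest dyadic interval containing $z_j$ on which all the functions
$$
t\mapsto\chi(\mathbf y,t,z_{j+1},\dots,z_l),\qquad\mathbf y\in E_1(\mathbf z)\times\dots\times E_{j-1}(\mathbf z),\tag{10}
$$
are constant. Put $B(\mathbf z):=J_1(\mathbf z)\times\dots\times J_l(\mathbf z)$.

**Lemma 1** *The boxes $B(\mathbf z)$ partition $G$, and $\chi$ is constant on each of them. If $\mathbf z$ and $\mathbf z'=\mathbf z+\mathbf e_j$ lie in different boxes, then some rounding $\rho$ satisfies $\chi(\rho(\mathbf z))=0$ and $\chi(\rho(\mathbf z'))=1$.*

*Proof* Let $\mathbf z'\in B(\mathbf z)$, and write $E_k=E_k(\mathbf z)$ and $J_k=J_k(\mathbf z)$. We show for $j=l,\dots,0$ that
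$$
\chi(\mathbf y,z'_{j+1},\dots,z'_l)=\chi(\mathbf y,z_{j+1},\dots,z_l)\quad\text{for all }\mathbf y\in E_1\times\dots\times E_j.\tag{11}
$$
For $j=l$ this is trivial. Assume (11) for some $j\ge1$. Then each function (10) agrees on $E_j$ with the function $t\mapsto\chi(\mathbf y,t,z'_{j+1},\dots,z'_l)$. Both are monotone. Hence they are constant and equal on $J_j$, which gives (11) for $j-1$. Moreover, one of them is constant on the parent of $J_j$ exactly if the other is.

The last observation yields $J_j(\mathbf z')=J_j$ by upward induction on $j$. The case $j=0$ of (11) yields $\chi(\mathbf z')=\chi(\mathbf z)$. This proves the first statement.

Now let $\mathbf z'=\mathbf z+\mathbf e_j$, and suppose that no rounding has the stated property. By monotonicity, $\chi(\rho(\mathbf z))=\chi(\rho(\mathbf z'))$ for all $\rho$. A monotone function is constant on an interval exactly if it agrees at the two ends. By induction on $k$, the length of $J_k(\mathbf z)$ is therefore determined by the values $\chi(\rho(\mathbf z))$. So $J_k(\mathbf z)$ and $J_k(\mathbf z')$ have equal length for all $k$, and they coincide for $k\ne j$.

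Suppose $J_j(\mathbf z)\ne J_j(\mathbf z')$. The functions (10) are the same for $\mathbf z$ and $\mathbf z'$. One of them, say $f$, is not constant on the parent of $J_j(\mathbf z)$. Since all rounded values agree, $f$ is not constant on the parent of $J_j(\mathbf z')$ either. A monotone function with values in $\{0,1\}$ cannot be nonconstant on two disjoint intervals. Thus both parents equal $J_j(\mathbf z)\cup J_j(\mathbf z')$.

But $f$ is constant on each half, and $f(z_j)=f(z'_j)$, again because all rounded values agree. So $f$ is constant on the parent, a contradiction. Hence $B(\mathbf z)=B(\mathbf z')$. □

**Lemma 2 (Dyadic box approach)** *Let $|U|\le n$ and $i\in I$. There is a decomposition $\mathcal P_i$ of $\mathbb R^m$ into regions, each the preimage under $A_i$ of a possibly unbounded box, and there are $O(\log^{2m-1}n)$ sheets of at most $n$ plates each, such that:*

1. *up to a null set, each region is contained in $U+C(A_i)$ or disjoint from it;*
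2. *each point lies in at most $2^m$ regions;*
3. *each facet of a region is covered by those of the sheets whose normal is orthogonal to it.*

*Proof* Let $l\le m$ be the number of rows of $A_i$, and choose $N=2^h$ with $n<N\le2n$. For each row index $k$, choose reals $\xi_{k,1}<\dots<\xi_{k,N-1}$ that include all values $(A_i\mathbf u)_k$ with $\mathbf u\in U$. Put $\xi_{k,0}=-\infty$ and $\xi_{k,N}=\infty$. Associate with $\mathbf z\in G$ the *brick*
$$
\{\mathbf x\mid\xi_{k,z_k}\le(A_i\mathbf x)_k\le\xi_{k,z_k+1}\text{ for all }k\}.
$$

Each $\mathbf u\in U$ defines a *generator* $\mathbf b\in G$ by $\xi_{k,b_k}=(A_i\mathbf u)_k$. Let $\chi(\mathbf z)=1$ if $\mathbf z\ge\mathbf b$ for some generator $\mathbf b$, and $\chi(\mathbf z)=0$ otherwise. The interior of the brick of $\mathbf z$ is contained in $U+C(A_i)$ if $\chi(\mathbf z)=1$, and is disjoint from it otherwise.

The regions are the unions of the bricks over the boxes of Lemma 1. Properties 1 and 2 follow at once.

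Every facet of a region is a union of *walls*, that is, common facets of the bricks of two points $\mathbf z$ and $\mathbf z+\mathbf e_j$ in different boxes. By Lemma 1, for each wall some function $\chi'=\chi\circ\rho$ satisfies
$$
\chi'(\mathbf z)=0,\qquad\chi'(\mathbf z+\mathbf e_j)=1.\tag{12}
$$
Since $\rho$ acts coordinatewise and monotonically, $\chi'$ also has at most $n$ generators. Fix $\rho$ and $j$. We cover all walls satisfying (12) by $(h+1)^{l-1}$ sheets.

Let $\mathbf b$ be a generator of $\chi'$ with $b_j\ge1$. For each $k\ne j$, the binary expansion of $N-b_k$ splits $\{b_k,\dots,N-1\}$ into dyadic intervals of distinct lengths. A choice of one such interval $F_k$ for each $k\ne j$ gives the plate
$$
(A_i\mathbf x)_j=\xi_{j,b_j},\qquad \xi_{k,\min F_k}\le(A_i\mathbf x)_k\le\xi_{k,\max F_k+1}\quad(k\ne j).
$$
Group these plates by the vector of lengths $(|F_k|)_{k\ne j}$. There are at most $(h+1)^{l-1}$ groups, and each has at most $n$ plates.

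Delete a plate with data $(\mathbf b,F)$ if its original group contains a plate with data $(\mathbf b',F')$ such that $b'_j<b_j$ and $\min F'_k\le\min F_k$ for all $k\ne j$. Dyadic intervals of equal length are equal or disjoint, so the remaining plates of each group satisfy (9).

If (12) holds, some generator $\mathbf b\le\mathbf z+\mathbf e_j$ of $\chi'$ has $b_j=z_j+1$. The wall lies in the plate of $\mathbf b$ with $z_k\in F_k$ for all $k\ne j$. This plate is not deleted, for otherwise $\mathbf b'\le\mathbf z$ and $\chi'(\mathbf z)=1$.

Altogether we have used at most $l(2h+2)^l(h+1)^{l-1}=O(\log^{2m-1}n)$ sheets. □

### 4.3 Overlay approach

The obvious bound on the number of common points of $m$ sheets with independent normals is $n^m$. The next lemma lowers it to $O(n^\gamma)$. Its proof selects at most $\gamma$ plates through a point, going from short side intervals to long ones, and shows that they determine the point up to a bounded number of choices. The labeling by chain lengths is a standard device, known from proofs of the Erdős–Szekeres theorem [9].

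**Lemma 3** *Let $\mathcal S_1,\dots,\mathcal S_m$ be sheets of at most $n$ plates each, with linearly independent normals $\mathbf n_1,\dots,\mathbf n_m$. Then $O(n^\gamma)$ points lie on all of them.*

*Proof* The set $X$ of these points is finite. Intersecting all side intervals with one sufficiently large bounded interval preserves $X$ and (9). We may therefore assume that all lengths are finite.

For each $\mathbf x\in X$ and each $s$, fix a plate $P_s(\mathbf x)\in\mathcal S_s$ containing $\mathbf x$. A *side* is a pair $(s,\mathbf q)$ in which $\mathbf q$ is a side row of $\mathcal S_s$. Its *length* $\sigma_{s,\mathbf q}(\mathbf x)>0$ is the length of $T_{\mathbf q}(P_s(\mathbf x))$.

**Step 1: classes.** For each $\mathbf x$, order the sides by nondecreasing length, breaking ties in a fixed way. There are $O(1)$ orders, so we restrict $X$ to the points with one given order.

Scan the sides in this order, starting with the empty sequence. *Select* the side $(s,\mathbf q)$, and append $(\mathbf n_s,\mathbf q)$ to the sequence, whenever the result is admissible. Let $(s_1,\mathbf q_1),\dots,(s_r,\mathbf q_r)$ be the selected sides, and let $W_0,\dots,W_r$ be the spans of Definition 4. They depend only on the order, and $r\le\gamma$ by Proposition 2.

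Split $X$ into at most $n^\gamma$ classes according to the plates $P_{s_1}(\mathbf x),\dots,P_{s_r}(\mathbf x)$. It suffices to show that each class has $O(1)$ points.

Fix a class. The numbers $\tau_t:=\sigma_{s_t,\mathbf q_t}(\mathbf x)$ are constant on it. With $\tau_0:=0$ we have $\tau_0\le\tau_1\le\dots\le\tau_r$. On the class, $\mathbf n_{s_t}\mathbf x$ is constant and $\mathbf q_t\mathbf x$ varies by at most $\tau_t$. Thus any two of its points satisfy
$$
|\mathbf w(\mathbf x'-\mathbf x)|=O(\|\mathbf w\|\,\tau_t)\qquad\text{for all }\mathbf w\in W_t.\tag{13}
$$
Below, (13) is applied only to vectors from a finite set that depends on $m$ and $M$.

We prove for $t=r,r-1,\dots,0$ that *the class splits into $O(1)$ parts of diameter $O(\tau_t)$*. The case $t=0$ is the desired statement. Let $Y$ be the whole class if $t=r$, and one of the parts of diameter $O(\tau_{t+1})$ otherwise. Fix an index $s$ with $\mathbf n_s\notin W_t$.

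**Step 2: side rows cannot decrease much.** We claim that there is a constant $C$, and for each side $(s,\mathbf q)$ a number $\theta\ge0$, such that all $\mathbf x,\mathbf x'\in Y$ satisfy
$$
\sigma_{s,\mathbf q}(\mathbf x)\ge\theta,\qquad\text{and}\qquad\mathbf q(\mathbf x'-\mathbf x)\ge-C\theta\ \text{ whenever }\ \mathbf n_s(\mathbf x'-\mathbf x)\ge0.\tag{14}
$$

Suppose first that $t<r$ and that $(s,\mathbf q)$ is the $(t+1)$-st selected side or comes after it. Then $\theta=\tau_{t+1}$ works, by the order of the sides and the diameter of $Y$.

Otherwise, the side was scanned when $t'\le t$ sides had been selected, and it is not the $(t+1)$-st selected side. It is not among the first $t$ selected sides either, since $\mathbf n_s\notin W_t$. So it was rejected although $\mathbf n_s\notin W_{t'}$. By (4), $\mathbf q=\mathbf w+\lambda\mathbf n_s$ with $\mathbf w\in W_{t'}$ and $\lambda\ge0$. Now $\theta=\tau_{t'}$ works, by the order of the sides and (13).

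**Step 3: $\mathbf n_s$ takes $O(1)$ values on $Y$.** Call $\mathbf x^1,\dots,\mathbf x^k\in Y$ a *$\mathbf q$-chain* if, for all $a<k$,
$$
\mathbf n_s\mathbf x^a<\mathbf n_s\mathbf x^{a+1}\qquad\text{and}\qquad\sup T_{\mathbf q}(P_s(\mathbf x^{a+1}))\le\inf T_{\mathbf q}(P_s(\mathbf x^a)).
$$
Such a chain satisfies
$$
\mathbf q(\mathbf x^k-\mathbf x^1)\le-\sum_{a=2}^{k-1}\sigma_{s,\mathbf q}(\mathbf x^a).
$$
Each summand is positive and at least $\theta$. Hence (14) forces $k\le C+2$, also when $\theta=0$.

Label each $\mathbf x\in Y$ by the lengths of the longest $\mathbf q$-chains ending in $\mathbf x$, one for each side row $\mathbf q$ of $\mathcal S_s$. If $\mathbf n_s\mathbf x<\mathbf n_s\mathbf x'$, then by (9) there is a $\mathbf q$ such that $\mathbf x'$ extends every $\mathbf q$-chain ending in $\mathbf x$. The two labels therefore differ. So $\mathbf n_s$ takes at most $(C+2)^{m-1}$ values on $Y$.

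**Step 4: refinement.** Split $Y$ according to the values of all $\mathbf n_s\notin W_t$. This gives $O(1)$ parts. On each part these normals are constant, and by (13) the other normals vary by $O(\tau_t)$. The normals form a basis taken from a fixed finite set, so each part has diameter $O(\tau_t)$. This completes the induction. □

We now define the decomposition. Fix a bounded axis-parallel box $\Omega$ with nonempty interior. Its $2m$ facet hyperplanes cut $\mathbb R^m$ into a family $\mathcal P_0$ of $3^m$ closed regions. Let $\mathcal P_1,\dots,\mathcal P_m$ be given by Lemma 2. A *cell* is an intersection
$$
R_0\cap R_1\cap\dots\cap R_m,\qquad R_i\in\mathcal P_i,\tag{15}
$$
with nonempty interior.

**Theorem 3 (Overlay approach)** *Let $m\ge3$ and $M>0$ be fixed, and let $\gamma$ be given by (1). For every $U\subset\mathbb R^m$ with $|U|\le n$, the space $D_M(U)$ has a decomposition into*
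$$
O\bigl(n^\gamma\log^{2m^2}n\bigr)
$$
*convex polyhedra with at most $2m^2$ facets each.*

*Proof* The cells form a decomposition of $\mathbb R^m$. By Proposition 1 and Lemma 2, each cell is, up to a null set, contained in $D_M(U)$ or disjoint from it. Since $D_M(U)$ is open, the cells of the first kind form a decomposition of it. Every facet normal of a cell is a multiple of one of the $m^2$ vectors $\mathbf a_{ij}$, so a cell has at most $2m^2$ facets.

Collect the sheets of Lemma 2 for all $i$, together with the facet hyperplanes of $\Omega$. Call a point a *node* if it lies on $m$ of these sheets with independent normals. There are $O(\log^{m(2m-1)}n)$ choices of $m$ sheets. By Lemma 3, there are $O(n^\gamma\log^{2m^2}n)$ nodes.

No region of $\mathcal P_0$ contains a line, so every cell has a vertex. At this vertex, $m$ linearly independent defining inequalities of the regions in (15) are tight. By property 3 of Lemma 2, the vertex is a node. By property 2, a point lies in at most $2^{m(m+1)}$ cells. The bound follows. □

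To construct the cells we use two standard facts.

- A range tree on $n$ points in fixed dimension is built in $n\log^{O(1)}n$ time. It decides in $\log^{O(1)}n$ time whether an axis-parallel box contains one of the points [4, Chapter 5].
- There is a linear map $\Phi$ from the span of the indicator functions of closed polyhedral cones to the rational functions of $\mathbf w\in\mathbb R^m$ with the following properties. It vanishes on cones that contain a line or have empty interior. It satisfies $\Phi(1_K)(\mathbf w)=\int_Ke^{-\mathbf w\mathbf x}\,d\mathbf x$ whenever $\mathbf w$ is positive on $K\setminus\{\mathbf 0\}$. This result is due to Lawrence and to Khovanskii and Pukhlikov; see [3, Chapter 8].

**Theorem 4 (M-dominated volume)** *Let $m\ge3$ and $M>0$ be fixed. Given $\Omega$ and a set $U$ of at most $n$ points, the cells contained in $\Omega$ and the volume of $D_M(U)\cap\Omega$ can be computed in $n^\gamma\log^{O(1)}n$ time on a real RAM.*

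*Proof* **Point location.** Sort the values $\xi_{k,t}$ and store the generators in range trees. A box $B(\mathbf z)$ is then found with $O(\log n)$ evaluations of $\chi$. Hence the $O(1)$ cells containing a given point can be listed in polylogarithmic time, together with the information whether they are M-dominated. From now on we consider only cells in $\Omega$.

**Traversal.** Start with the cells at a vertex of $\Omega$, and keep the discovered cells in a balanced search tree. Walk along every edge of every discovered cell as follows. At the current point $\mathbf x$, list and record the cells containing $\mathbf x$. Each of them meets the edge in a segment or a point. Move to the nearest endpoint $\mathbf x^+$ of these segments that lies beyond $\mathbf x$.

The cells containing the points just beyond $\mathbf x$ contain all of $[\mathbf x,\mathbf x^+]$. Their tangent cones, and that of $\Omega$, are constant along the open segment. So these cells cover a neighborhood in $\Omega$ of each point of the open segment, and no other cell meets it. The walk therefore finds every cell that meets the edge.

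Every stop is a node. Indeed, $m-1$ independent inequalities are tight along the edge, and at a stop a further inequality is tight that is not constant along it. A node lies on $O(1)$ edges. The total time is thus $n^\gamma\log^{O(1)}n$, which includes the preprocessing because $\gamma\geq1$.

**Completeness.** All cells are discovered if the union $\Gamma$ of the edges of all cells is connected. Choose $\mathbf w$ nonconstant on every edge, and let $\mathbf v$ minimize $\mathbf w$ on a component of $\Gamma$. Then $\mathbf v$ is a vertex of some cell.

If a cell has $\mathbf v$ as a vertex, then $\mathbf w$ increases along all its edges at $\mathbf v$. So $\Phi$ of its tangent cone is positive at $\mathbf w$. The tangent cones of the other cells containing $\mathbf v$ contain lines.

All these cones together decompose the tangent cone of $\Omega$ at $\mathbf v$. Hence $\Phi$ does not vanish on that cone, and $\mathbf v$ is a vertex of $\Omega$. The edges of $\Omega$ lie in $\Gamma$ and connect all its vertices. So $\Gamma$ has only one component.

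Finally, add the volumes of the M-dominated cells. Each takes constant time to compute. □

### 4.4 Minimum number of polyhedra and summary

It remains to show that $\gamma$ cannot be lowered. We count corners with a functional in the spirit of the translation invariants of Hadwiger and Glur [11].

**Lemma 4** *Let $S\subseteq\mathbb R^m$ be a finite union of open convex polyhedra, and fix linear coordinates $y_1,\dots,y_m$. Suppose there are $k$ points $\mathbf y^*$ near which the complement of $S$ coincides with $\{\mathbf y\mid\mathbf y\le\mathbf y^*\}$. Then every signed decomposition of $S$ has at least $2^{-m}k$ terms.*

*Proof* For a function $f$ that is constant on the open cells of some finite hyperplane arrangement, put
$$
\Lambda f(\mathbf y):=\lim_{\eta\downarrow0}\sum_{\boldsymbol\varepsilon\in\{-1,1\}^m}\varepsilon_1\cdots\varepsilon_m\,f\bigl(\mathbf y+(\varepsilon_1\eta,\varepsilon_2\eta^2,\dots,\varepsilon_m\eta^m)\bigr).
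$$
Along each of these curves, a nonconstant affine function is a nonzero polynomial in $\eta$. So the limit exists, is linear in $f$, and vanishes if $f=0$ almost everywhere. At each of the $k$ given points, $\Lambda1_S=\pm1$.

It therefore suffices to show that $\Lambda1_P$ is nonzero at no more than $2^m$ points for every convex polyhedron $P$. We use induction on the dimension, the case of dimension one being clear.

We may assume that $P$ is closed and has interior points. Write $P=P'\cap\{\alpha\le y_m\le\beta\}$ with $-\infty\le\alpha<\beta\le\infty$, where every inequality defining $P'$ involves one of $y_1,\dots,y_{m-1}$. For small $\eta$, the term $\varepsilon_m\eta^m$ does not affect whether such an inequality holds on the curve.

Summing over $\varepsilon_m$ first shows that $\Lambda1_P(\mathbf y)=0$ unless $y_m\in\{\alpha,\beta\}$. In these two cases the value is, up to sign, that of the $(m-1)$-dimensional functional for the corresponding slice of $P'$. This gives at most $2\cdot2^{m-1}$ points. □

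Crossing families of translates are a familiar source of lower bounds for unions; see for example [2]. Here we use one family for each step of an admissible sequence, each on its own scale.

**Theorem 5 (Minimum number of polyhedra)** *Let $m\ge3$, $M>0$ and $n\ge2m$. There is a set $U\subset\mathbb R^m$ of at most $n$ points such that every signed decomposition of $D_M(U)$, and hence every decomposition into convex polyhedra, has at least*
$$
2^{-m}\bigl(\lfloor n/m\rfloor-1\bigr)^\gamma
$$
*terms. For $M>1$, the set can be chosen so that none of its points M-dominates another.*

*Proof* Put $\kappa=\lfloor n/m\rfloor-1$. Take the sequence $(\mathbf p_t,\mathbf q_t)$, $t=1,\dots,\gamma$, constructed in Proposition 2, and the row $\mathbf g$ of Remark 1 if it is needed. At each single step, rescale $\mathbf q_t$ by a positive factor so that $\mathbf p_t+\mathbf q_t\in W_{t-1}$.

The rows $\mathbf p_t$, the rows $\mathbf q_t$ of the double steps, and $\mathbf g$ form a basis. We use it as the coordinate system of Lemma 4.

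**A union of wedges with many corners.** For a large number $L$, let $S$ be the union of the halfspace $\{\mathbf g\mathbf x>0\}$, if $\mathbf g$ is present, and the wedges
$$
V_{t,a}=\{\mathbf x\mid\mathbf p_t\mathbf x>3aL^t,\ \ \mathbf q_t\mathbf x>-(3a+1)L^t\},\qquad1\le t\le\gamma,\quad0\le a\le\kappa.
$$
For $\boldsymbol\alpha\in\{1,\dots,\kappa\}^\gamma$, define the point $\mathbf x^{\boldsymbol\alpha}$ by
$$
\mathbf p_t\mathbf x=3\alpha_tL^t\ \text{ for all }t,\qquad\mathbf q_t\mathbf x=-(3\alpha_t-2)L^t\ \text{ for double steps }t,\qquad\mathbf g\mathbf x=0.
$$

At a single step, $\mathbf p_t+\mathbf q_t$ is a fixed linear combination of basis rows from earlier steps. Its value at $\mathbf x^{\boldsymbol\alpha}$ is therefore $O(\kappa L^{t-1})$. For large $L$ this gives
$$
-(3\alpha_t+1)L^t<\mathbf q_t\mathbf x^{\boldsymbol\alpha}<-(3\alpha_t-1)L^t.
$$

Consequently, in a small neighborhood of $\mathbf x^{\boldsymbol\alpha}$:

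- $V_{t,\alpha_t}$ coincides with $\{\mathbf p_t\mathbf x>\mathbf p_t\mathbf x^{\boldsymbol\alpha}\}$ for every $t$;
- $V_{t,\alpha_t-1}$ coincides with $\{\mathbf q_t\mathbf x>\mathbf q_t\mathbf x^{\boldsymbol\alpha}\}$ for every double step $t$;
- no other wedge is present.

So the $\kappa^\gamma$ points $\mathbf x^{\boldsymbol\alpha}$ are corners as in Lemma 4.

**Realization by M-domination.** Fix an open ball containing all $\mathbf x^{\boldsymbol\alpha}$. Let step $t$ come from the rows $\mathbf a_{ij}$ and $\mathbf a_{ik}$, where $i,j,k$ are distinct. Choose a direction $\mathbf d^t$ with the entries $M,-1,-1$ at the positions $i,j,k$, and with all other entries in $(-1,M)$. Then $\mathbf p_t\mathbf d^t=\mathbf q_t\mathbf d^t=0$.

Choose points $\mathbf z^{t,a}=\mathbf z^{t,0}+a\boldsymbol\Delta^t$ at which both inequalities of $V_{t,a}$ become equalities. Put
$$
\mathbf u^{t,a}:=\mathbf z^{t,a}-R\,\mathbf d^t.
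$$
For large $R$ and all $\mathbf x$ in the ball, the largest entry of $\mathbf x-\mathbf u^{t,a}$ is at position $i$, and the smallest is at $j$ or $k$. Hence
$$
\varphi(\mathbf x-\mathbf u^{t,a})=\min\bigl\{\mathbf a_{ij}(\mathbf x-\mathbf z^{t,a}),\ \mathbf a_{ik}(\mathbf x-\mathbf z^{t,a})\bigr\},
$$
which is positive exactly on $V_{t,a}$.

In the same way, if $\mathbf g=\mathbf a_{ij}$, the halfspace is realized by the point $-R\,\mathbf d^0$. Here $d^0_i=M$, $d^0_j=-1$, and the other entries lie in $(-1,M)$.

The resulting set $U$ has at most $\gamma(\kappa+1)+1\le n$ points, and $D_M(U)$ agrees with $S$ in the ball. Lemma 4 gives the bound.

**Mutual non-domination for $M>1$.** Call $\mathbf d$ *balanced* if $\varphi(\mathbf d)<0$ and $\varphi(-\mathbf d)<0$. The balanced vectors form an open cone. For $M>1$, this cone contains every nonzero vector whose largest and smallest entry sum to zero.

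Set all free entries of the directions to $0$, with one exception. If $3\nmid m$, the direction that belongs to $(\mathbf a_{3,m-1},\mathbf a_{3m})$ or to $\mathbf g=\mathbf a_{3m}$ receives the value $-1+\eta$ at positions $1$ and $2$. For $\eta=0$, the difference of any two of the directions has the extreme entries $\pm M$ or $\pm(M+1)$. So these differences are balanced for some small $\eta>0$, which we fix.

We may add any multiple $s\,\mathbf d^t$ to $\boldsymbol\Delta^t$. The sum of the extreme entries of $\boldsymbol\Delta^t+s\,\mathbf d^t$ tends to $\pm\infty$ as $s\to\pm\infty$, because $M>1$. It therefore vanishes for some $s$. The resulting vector is nonzero since $\mathbf p_t\boldsymbol\Delta^t\neq0$, so we may assume that $\boldsymbol\Delta^t$ is balanced.

Now the differences of points within one family are balanced. For large $R$, so are the differences between families. □

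*Remark 3* A union of $n$ translates of a simplicial cone has a decomposition into $O(n^{\lfloor m/2\rfloor})$ polyhedra, by [12] and a change of coordinates. Suppose that $\gamma>\lfloor m/2\rfloor$, which for $M>1$ means $m=3$ or $m\ge5$. Then Theorem 5 shows that $1_{D_M(U)}$ is in general not a linear combination of boundedly many indicator functions of such unions, even up to null sets. In these dimensions, the overlap in Remark 2 cannot be repaired by inclusion–exclusion over a fixed number of transformed Pareto dominated spaces in $\mathbb R^m$.

Table 1 compares the descriptions by the three criteria used in [6] and lists the matching lower bounds.

**Table 1** Descriptions of the M-dominated space for fixed $m\ge3$ and $M>0$.

| Approach | Points | Pieces | Rows per piece | Overlapping | Worst-case lower bound |
|---|---|---|---|---|---|
| Maximum element [6] | $1$ | $m$ | $2m-2$ | No | $m$ [6]; unique for $m\ge4$ |
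| Union of cones | $n$ | $mn$ | at most $m$ | Yes | $mn$ for $M>1$ |
| Overlay | $n$ | $O(n^\gamma\log^{2m^2}n)$ | at most $2m^2$ | No | $\Omega(n^\gamma)$ |

## 5 Conclusion

We have extended the cone based decomposition of M-domination from a single point to finite sets. For fixed $m\ge3$ and $M>0$, the worst-case number of non-overlapping convex polyhedra is $n^\gamma$ up to a polylogarithmic factor. The exponent is $\lfloor2m/3\rfloor$ for $M>1$ and $\lfloor2(m-1)/3\rfloor$ for $M\le1$. It stays the same for all finite $M>1$, although the limiting Pareto relation has the exponent $\lfloor m/2\rfloor$.

Two questions remain. First, we do not know whether the logarithmic factor in Theorem 3 can be removed. We have not optimized its power or the constants, which would matter in an implementation. Second, Theorem 5 bounds the size of decompositions, and not the time needed to compute a volume. The Pareto hypervolume can be computed in $n^{m/3}\log^{O(1)}n$ time without listing a decomposition [7]. It is open whether a similar saving over Theorem 4 is possible for M-domination.

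## References

1. Agarwal, P.K., Ezra, E., Sharir, M.: Nearly-tight bounds for vertical decomposition in three and four dimensions. arXiv:2605.09234 (2026)
2. Aronov, B., Cheong, O., Dobbins, M.G., Goaoc, X.: The number of holes in the union of translates of a convex set in three dimensions. arXiv:1502.01779 (2015)
3. Barvinok, A.: Integer Points in Polyhedra. European Mathematical Society (2008)
4. de Berg, M., Cheong, O., van Kreveld, M., Overmars, M.: Computational Geometry: Algorithms and Applications, 3rd edn. Springer (2008)
5. Boissonnat, J.D., Sharir, M., Tagansky, B., Yvinec, M.: Voronoi diagrams in higher dimensions under certain polyhedral distance functions. Discrete & Computational Geometry **19**, 485–519 (1998)
6. Braun, M.A., Shukla, P.K., Schmeck, H.: On cone based decompositions of proper Pareto optimality. Preprint, Optimization Online, https://optimization-online.org/2016/06/5499/ (2016)
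7. Chan, T.M.: Klee's measure problem made easy. In: 54th IEEE Symposium on Foundations of Computer Science, pp. 410–419 (2013)
8. Emmerich, M., Deutz, A., Kruisselbrink, J., Shukla, P.K.: Cone-based hypervolume indicators: construction, properties, and efficient computation. In: Evolutionary Multi-Criterion Optimization. Springer (2013)
9. Erdős, P., Szekeres, G.: A combinatorial problem in geometry. Compositio Mathematica **2**, 463–470 (1935)
10. Geoffrion, A.M.: Proper efficiency and the theory of vector maximization. Journal of Mathematical Analysis and Applications **22**, 618–630 (1968)
11. Hadwiger, H., Glur, P.: Zerlegungsgleichheit ebener Polygone. Elemente der Mathematik **6**, 97–106 (1951)
12. Kaplan, H., Rubin, N., Sharir, M., Verbin, E.: Efficient colored orthogonal range counting. SIAM Journal on Computing **38**(3), 982–1011 (2008)
13. Lacour, R., Klamroth, K., Fonseca, C.M.: A box decomposition algorithm to compute the hypervolume indicator. arXiv:1510.01963 (2015)
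14. Pach, J., Sharir, M.: The upper envelope of piecewise linear functions and the boundary of a region enclosed by convex plates: combinatorial analysis. Discrete & Computational Geometry **4**, 291–309 (1989)
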